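# Exponential Lower Bounds for Fast Policy Iteration with Any Residual-Decreasing Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The Filar–Tolwinski (FT) algorithm for Markov games damps the Newton step of policy iteration so that the Euclidean norm of the Bellman residual decreases. Badger, Huang, and Petrik showed that FT can stall and asked whether it can be repaired. We study all repairs that change its step sizes and tie-breaking. A classical rule restores convergence in turn-based games, but we prove that no residual-decreasing rule is efficient in the worst case, even if it knows the solution.

We construct deterministic games with $O(n^2)$ states and effective horizon $n$ on which, from a given initial value, every such rule needs more than $2^n$ steps to halve the residual. Value iteration needs $O(n\log n)$. For every fixed discount factor, we construct games and $L_1$ robust MDPs with $S$ states that require $S^{\Omega(\log S)}$ steps. A further family of games with polynomial horizon gives an exponential bound for all $L_p$ norms at once. The bounds also hold for nonmonotone line searches with any fixed memory.

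## 1 Introduction

Zero-sum Markov games (MGs) and robust Markov decision processes (RMDPs) describe sequential decisions made against an adversary. Solving either model amounts to finding the fixed point of a Bellman operator (Shapley 1953; Wiesemann, Kuhn, and Rustem 2013). One of the fastest solvers in practice is the algorithm of Pollatschek and Avi-Itzhak (1969), or PAI, which repeatedly evaluates a greedy pair of policies. PAI is Newton's method for the Bellman equation, and it can cycle (van der Wal 1978).

The textbook remedy is a line search, and Filar and Tolwinski (1991) applied Armijo's rule to the squared Euclidean residual. Badger, Huang, and Petrik (2025) showed that this FT algorithm can fail to find any step. Their own method, Residual Conditioned Policy Iteration (RCPI), falls back on Bellman backups and contracts at the rate of value iteration. They left open whether FT can be fixed while keeping its Newton interpretation and its objective. Their counterexample leaves room for a fix, because it starts at a tie and is solved in one step if the tie is broken the other way.

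Our first contribution shows that step sizes and tie-breaking cannot provide an efficient fix. We allow any nonnegative step sizes and any greedy policies, and require only that the Euclidean residual never exceed the largest of its last $q$ values. For fixed $q$, halving the residual can take more than $2^n$ steps in a deterministic game with $O(n^2)$ states, at most two actions per state, and discount factor $1-1/n$. At every fixed discount factor, however small, it can take $S^{\Omega(\log S)}$ steps in MGs and $L_1$ RMDPs with $S$ states. For MGs, these bounds hold on an open set of instances and initial values.

Our second contribution shows that the Euclidean norm is not the cause. One game with $9n+3$ states, polynomially many actions, and polynomial horizon requires more than $2^n$ steps for every symmetric norm. This includes the $L_\infty$ norm that RCPI monitors. RCPI's worst-case guarantee is therefore lost if its backups are replaced by damped Newton steps.

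All results concern exactly greedy policies and exact policy evaluation. They do not cover other search directions, or methods that let the residual grow freely.

Section 2 reviews related work, and Section 3 defines the models. Section 4 treats the Euclidean norm, and Section 5 treats general norms. The proofs are in the appendix.

## 2 Prior Work: Line Search and Lower Bounds

Pérolat et al. (2016) identified the gap in the convergence proof of FT, and Badger, Huang, and Petrik (2025) turned it into a counterexample. That example is the closest result to ours. It concerns one line search and one choice of greedy policy. For MDPs, Zhou, Mo, and Yu (2026) give a globally convergent line search along quasi-Newton directions, which lie outside the class we study.

Piecewise affine equations can be solved by following the Newton path from one kink to the next (Katzenelson 1965; Ralph 1994). Fearnley, Jurdziński, and Savani (2010) proved that a related method, Lemke's algorithm, takes exponentially many pivots on games with a discount factor sufficiently close to one. A long path does not imply a lower bound for line searches, since one step can jump over many kinks. For a Newton method for complementarity problems that makes such jumps, Dussault, Frappier, and Gilbert (2019) proved a lower bound linear in the dimension.

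Superpolynomial lower bounds are also known for strategy iteration and for Howard's policy iteration (Friedmann 2009; Zhong and Ye 2026). Such bounds need a superpolynomial horizon, because these algorithms are polynomial in the size and the horizon (Ye 2011; Hansen, Miltersen, and Zwick 2013). Kaul and Végh (2026) obtain an exponential bound for path-following interior point methods on MDPs, with a doubly exponential horizon. To our knowledge, no superpolynomial bound covering all residual line searches was known at a polynomial horizon or a fixed discount factor.

The core of our game composes sawtooth functions. This is a familiar way to create many linear pieces (Telgarsky 2016), and the graph resembles the mirrored ladder of Fearnley, Jurdziński, and Savani. The new ingredient is a mechanism that prevents every residual line search from skipping pieces.

## 3 Preliminaries: MGs, RMDPs, and Newton Steps

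### 3.1 Notation

A norm on $\mathbb R^S$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Every $L_p$ norm with $1\le p\le\infty$ is symmetric, and so is the dual of a symmetric norm. We scale such norms so that coordinate vectors have norm one. Then $\|x\|_\infty\le\|x\|\le\|x\|_1$.

### 3.2 Markov Games

An MG has $S$ states, finite action sets that may depend on the state, an initial state $s_0$, and a discount factor $\gamma\in(0,1)$. Its *horizon* is $H=1/(1-\gamma)$. The game is *turn-based* if at most one player has a choice in each state.

Randomized stationary policies $\pi$ and $\sigma$ of the maximizer and the minimizer determine a reward vector $r^{\pi,\sigma}$ and a transition matrix $P^{\pi,\sigma}$. The Bellman operators and the residual are
$$
\mathfrak T^{\pi,\sigma}v=r^{\pi,\sigma}+\gamma P^{\pi,\sigma}v,\qquad
\mathfrak T^\star v=\max_\pi\min_\sigma\mathfrak T^{\pi,\sigma}v,\qquad
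R(v)=\mathfrak T^\star v-v .
$$
The two operators have unique fixed points $v^{\pi,\sigma}$ and $v^\star$. A pair is *greedy* at $v$ if it is a saddle point of $\mathfrak T^{\pi,\sigma}v$ in every state. It is an *$\epsilon$-saddle point* of the game if neither player can improve $v^{\pi,\sigma}_{s_0}$ by more than $\epsilon$ by deviating.

The operator $\mathfrak T^\star$ is a $\gamma$-contraction in $L_\infty$ (Shapley 1953), so
$$
\|v-v^\star\|_\infty\le H\|R(v)\|_\infty. \tag{1}
$$
Value iteration multiplies $\|R(v)\|_\infty$ by at most $\gamma$ per iteration. So does RCPI with exact backups (Badger, Huang, and Petrik 2025, Lemma 5.3). Both therefore halve any symmetric norm of the residual within $\lceil H\ln(2S)\rceil$ iterations.

A *Newton direction* at $v$ is
$$
d=v^{\pi,\sigma}-v=(I-\gamma P^{\pi,\sigma})^{-1}R(v),
$$
where $(\pi,\sigma)$ is greedy at $v$. A *Newton step* $v'=v+\alpha d$, with $\alpha\ge0$, satisfies
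$$
R(v')=(1-\alpha)R(v)+e,\qquad e:=\mathfrak T^\star v'-\mathfrak T^{\pi,\sigma}v'. \tag{2}
$$
In a turn-based game, call a vector *aligned* if it is nonnegative where the maximizer has a choice and nonpositive where the minimizer has a choice. The error $e$ is always aligned, and it vanishes in states without a choice.

### 3.3 Robust MDPs

In an s-rectangular $L_1$ RMDP, rewards depend on the state and the maximizer's action. Given nominal probabilities $\bar p$ and budgets $\xi_s\ge0$, the minimizer selects transition probabilities subject to $\sum_a\|p(s,a)-\bar p(s,a)\|_1\le\xi_s$. Bellman operators, greedy pairs, and Newton steps are defined as above, with $p$ in place of $\sigma$. Inequality (1) remains valid (Wiesemann, Kuhn, and Rustem 2013).

## 4 No Residual Line Search Makes Filar–Tolwinski Efficient

Algorithm 1 describes the methods that we study.

> **Algorithm 1: FT with an arbitrary line search**
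>
> **Input:** initial value $v^0$, norm $\|\cdot\|$, integer memory $q\ge1$.
>
> For $k=0,1,\dots$:
> 1. Select any greedy pair at $v^k$, and let $d^k$ be its Newton direction.
> 2. Set $v^{k+1}=v^k+\alpha_kd^k$ for any $\alpha_k\ge0$ such that
> $$\|R(v^{k+1})\|\le\max_{i\in W_k}\|R(v^i)\|,\qquad W_k:=\{i\ge0:\ k-q<i\le k\}.$$

We call any sequence produced in this way an *admissible run*. The choices may depend on the whole instance, and the residual is tested only at the iterates. FT is a special case with the $L_2$ norm and $q=1$, as are its variants with exact or Wolfe line search. Larger $q$ covers the nonmonotone rule of Grippo, Lampariello, and Lucidi (1986).

Convergence alone is attainable. The next proposition is Katzenelson's (1965) method, specialized to games.

**Proposition 4.1.** *In a turn-based MG, every $v^0$ starts a sequence of Newton steps that reaches $v^\star$, with $\alpha_k\in(0,1]$ and $R(v^{k+1})=(1-\alpha_k)R(v^k)$. Its length is at most the number of deterministic policy pairs.*

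Say that an instance with initial value $v^0$ is **$K$-hard** for a norm and a memory if every admissible run satisfies
$$
\|R(v^k)\|\ge\tfrac34\|R(v^0)\|>0\qquad\text{for all }k\le K.
$$

Our hard games consist of a core and a set of guards. Fix $\gamma\in(0,1)$, integers $q\ge1$ and $n\ge4$, and an even integer $w\ge2$. Let
$$
\rho_j=w^{-j},\qquad \rho=\rho_n,\qquad \eta=\rho^2,\qquad \ell=\rho^4,\qquad \theta=\frac1{4q}.
$$
Note that $\eta\le\rho/16$.

**Example 4.2 (the core).** There are two absorbing *clock* states $o_0^+$ and $o_0^-$, with reward zero and depth zero. Each level $j=1,\dots,n$ adds the states below. An action moves deterministically to one of the listed successors, and every action in state $s$ has reward $H\gamma^{h(s)}c_s$.

| State $s$ | Player | Successors | $c_s$ | Depth $h(s)$ |
|---|---|---|---|---|
| $b^+_{j,i}$, $1\le i\le w$ | none | $o^+_{j-1}$ | $-i\rho_j$ | $3j-2$ |
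| $b^-_{j,i}$, $0\le i\le w-1$ | none | $o^-_{j-1}$ | $i\rho_j$ | $3j-2$ |
| $f_{j,i}$, $0\le i\le w$ | min | those of $b^\pm_{j,i}$ that exist | $0$ | $3j-1$ |
| $o^+_j$ | max | $f_{j,i}$ with $i$ odd | $\rho_j$ | $3j$ |
| $o^-_j$ | max | $f_{j,i}$ with $i$ even | $0$ | $3j$ |

The core has $3n(w+1)+2$ states. The initial state is $s_0=f_{1,w/2}$.

For a vector $u$ and a core state $s$, write $\hat u(s)=u_s/(H\gamma^{h(s)})$. This scaling removes the discount. In each core state other than the clocks,
$$
\widehat{R(v)}(s)=c_s+\operatorname{opt}_{s'}\hat v(s')-\hat v(s), \tag{3}
$$
where $\operatorname{opt}$ is the appropriate maximum or minimum over successors.

The *ideal values at time* $t\in[0,1]$ have $\hat v(o_0^\pm)=\pm t$ and make (3) vanish. Let $x_j(t)=\operatorname{dist}(t,2\rho_j\mathbb Z)$. Since $x_{j-1}\in[0,w\rho_j]$ and $x_{j-1}\equiv\pm t\pmod{2\rho_j}$, induction on $j$ shows that the ideal values are
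$$
\hat v(b^\pm_{j,i})=\pm(x_{j-1}-i\rho_j),\qquad
\hat v(f_{j,i})=-|x_{j-1}-i\rho_j|,\qquad
\hat v(o_j^\pm)=\pm x_j .
$$
For $1\le j\le n$ and $0<i<w$, define the *gaps*
$$
y_{j,i}(v)=\frac{\hat v(b^+_{j,i})-\hat v(b^-_{j,i})}{2},\qquad
y'_{j,i}(v)=\frac{\hat v(f_{j,i+1})-\hat v(f_{j,i-1})}{2}.
$$
The ideal value of $y_{j,i}$ is $x_{j-1}-i\rho_j$. The ideal value of $y'_{j,i}$ is the same number clipped to $[-\rho_j,\rho_j]$.

A Newton step multiplies $t$ by $1-\alpha$, and the ideal greedy pair changes at every multiple of $\rho$ in $(0,1)$. A line search could try to escape this structure by overshooting ties, since even small overshoots accumulate and destroy the finest oscillations. We prevent this by surrounding each tie with kinks at geometrically decreasing distances. Let
$$
\mathcal D=\left\{\frac{i\,\theta\,2^{-m}}8:\ i,m\in\mathbb Z,\ |i|\le64q,\ 0\le m\le\log_2\frac1\ell\right\}.
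$$
This set is symmetric about zero, has extreme points $\pm2$, and has $L=O(qn\log w)$ elements.

**Example 4.3 (the guarded game).** Let
$$
G=2n(w-1)L,\qquad M=\left\lceil G\left(\frac{44q}{H\gamma^{3n}}\right)^2\right\rceil .
$$
For every gap $y=(\hat v(s)-\hat v(s'))/2$ and every $\tau\in\mathcal D$, add $M$ identical *guard* states to the core. In such a guard $g$, the maximizer either moves to $s$ with reward $-H\gamma^{h(s)+1}\tau$ or moves to $s'$ with the opposite reward. Thus
$$
(\mathfrak T^\star v)_g=H\gamma^{h(s)+1}\left(\frac{\hat v(s)+\hat v(s')}2+|y(v)-\tau|\right). \tag{4}
$$
On the core, $v^0$ is ideal at time $t_0=4/5$. No action enters a guard, so we can choose each $v^0_g$ to make $R_g(v^0)=1/\lceil\sqrt{GM}\rceil$.

**Theorem 4.4.** *Example 4.3 is $w^n$-hard for the $L_2$ norm and memory $q$. Its rewards lie in $[-2H,2H]$. In every admissible run, no pair that is greedy at $v^k$ with $k\le w^n$ is an $\epsilon$-saddle point for any $\epsilon<\gamma^2H$.*

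**Corollary 4.5.** *The following hold for the $L_2$ norm and any memory $q$.*

1. *For every $n\ge4$, there is a $2^n$-hard deterministic turn-based MG with horizon $n$, $O(q^4n^2)$ states, and at most two actions per state.*
2. *For every $\gamma\in(0,1)$, there is $c=c(\gamma,q)>0$ such that, for infinitely many $S$, some deterministic turn-based MG with discount factor $\gamma$, $S$ states, and at most $S$ actions per state is $S^{c\log S}$-hard.*
3. *The bound of part 2 also holds for s-rectangular $L_1$ RMDPs with budgets $\xi_s\in\{0,1\}$.*

These games are easy without the line search. In part 1 with fixed $q$, value iteration and RCPI halve the residual in $O(n\log n)$ iterations. Undamped PAI reaches $v^\star$ within $3n+2$ iterations, because each iteration makes the values at one more depth exact.

The proof of Theorem 4.4 shows that a step can cover only a fraction of the distance to the nearest tie, until that distance falls to $\ell$. Define
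$$
\mu(v)=\max\Big\{\ell,\ \min_{\text{gaps }y}|y(v)|\Big\}.
$$
A gap that attains the inner minimum is *critical*. A Newton step from $v$ is *short* if $\alpha\le\theta\mu(v)$. A vector $v$ is *on track at time* $t\in[3/5,4/5]$ if $\hat v(o_0^\pm)=\pm t$ and $|\widehat{R(v)}(s)|\le\eta/(3n)$ in all other core states. Gaps are linear, so $y(d)$ is the rate at which $y$ changes along $d$.

**Lemma 4.6.** *Let $v$ be on track at time $t$, and let $d$ be any Newton direction at $v$.*

1. *All scaled core values and all gaps are within $\eta$ of their ideal values. Also $|\hat d(s)|\le1$ on the core.*
2. *Every critical gap satisfies $|y(v)|\le\rho/2+\eta$ and $|y(d)|\ge1/2$. In particular, $\mu(v)\le\rho$.*
3. *A short step satisfies $\mu(v+\alpha d)\ge(1-\theta)\mu(v)$, and $|\hat e(s)|\le2\theta\ell$ on the core.*

**Lemma 4.7.** *Extend the core by any maximizer states, called guards. Let $v^0$ be ideal on the core at time $t_0=4/5$, with nonnegative guard residuals. Consider Newton steps from $v^0$ in which steps $0,\dots,k-1$ are short, where $k\le w^n$.*

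1. *Each $v^i$ with $i\le k$ is on track at some time $t_i$. Its residual is aligned, and in every state*
$$|R_s(v^i)|\ge (t_i/t_0)\,|R_s(v^0)|\ge\tfrac34|R_s(v^0)|.$$
2. *For each critical gap $y$ at $v^k$, there are $\tau\in\mathcal D$ and $\alpha^*\in(0,\theta\mu(v^k)/2]$ with $y(v^k+\alpha^*d^k)=\tau$.*
3. *Suppose that step $k$ is not short, and let $e^k$ be its error. Fix a norm and $i\in W_k$. If $\zeta$ is aligned, has dual norm one, and satisfies $\zeta^{\mathsf T}R(v^i)=\|R(v^i)\|$, then*
$$
\|R(v^{k+1})\|-\|R(v^i)\|\ \ge\ \sum_{\text{guards }g}\zeta_ge^k_g-2q\,\alpha_k\max_{i\le l\le k}|\zeta^{\mathsf T}R(v^l)|. \tag{5}
$$

The guards make the right side of (5) positive, which forces every one of the first $w^n$ steps to be short.

Badger, Huang, and Petrik (2025) discuss the objection that their counterexample starts at a point of nondifferentiability, which has probability zero. Our bounds for games do not depend on such a coincidence.

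**Proposition 4.8.** *Suppose that an MG with initial value $v^0$ is $K$-hard for some norm and memory.*

1. *For any vector $u$, such as $u=0$, changing only the rewards gives a game that is $K$-hard from $u$.*
2. *After any sufficiently small perturbation of the rewards, the transition probabilities, and $v^0$, every admissible run still needs more than $K$ steps to halve the residual.*

In particular, the bounds extend to games in which all transition probabilities are positive. We make no claim about the size of the neighborhood.

## 5 Changing the Norm Does Not Help

Example 4.3 relies on the Euclidean norm being sensitive to every guard. The $L_\infty$ norm sees only the largest residual, so we now merge all guards into a single state.

**Example 5.1.** Take the core with $w=2$ and horizon $H=50qL(9n+2)$. Define the convex piecewise affine functions
$$
F(y)=\frac1L\sum_{\tau\in\mathcal D}|y-\tau|,
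$$
$$
\phi_j(v)=F(y_{j,1}(v))+F(y'_{j,1}(v))+\hat v(o_j^+)-\hat v(o_j^-)-2\rho_j,\qquad
\Phi=\phi_n+\max_{j<n}\phi_j .
$$
The function $\Phi$ is a maximum of at most $n(L+1)^4$ affine functions $a_0+\sum_sa_sv_s$. Each of them combines differences of values at equal depth, over disjoint pairs of states. Hence $\sum_sa_s=0$ and $|a_s|\le1/(H\gamma^{3n})$.

Let $\lambda=H\gamma^{3n}/(9n+2)$. Add one maximizer state $g$, with an action for each of these affine functions. The action has reward $\gamma\lambda a_0$ and moves to core state $s$ with probability $1/(9n+2)+\lambda a_s$. These are valid probabilities, and
$$
(\mathfrak T^\star v)_g=\frac{\gamma}{9n+2}\sum_{s\text{ in the core}}v_s+\gamma\lambda\,\Phi(v). \tag{6}
$$
Let $v^0$ be ideal on the core at time $4/5$, with $R_g(v^0)=1$.

At ideal values, $\phi_j$ is a decreasing function of the distance from $t$ to the nearest tie of level $j$. The maximum in $\Phi$ therefore selects the level that needs guarding.

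**Theorem 5.2.** *There is an absolute constant $C$ such that, for all $q\ge1$ and $n\ge C\log(2q)$, Example 5.1 is $2^n$-hard for every symmetric norm with memory $q$. The game is turn-based and has $9n+3$ states and horizon $O(q^2n^2)$. One state has $O(q^4n^5)$ actions, and the others have at most two.*

This game has $4^n\cdot O(q^4n^5)$ deterministic policy pairs. By Proposition 4.1 and Theorem 5.2, its shortest admissible run to $v^\star$ has length $2^{\Theta(S)}$.

## 6 Conclusion

Suitable step sizes and tie-breaking make FT converge in turn-based games. No such choices make it polynomial, even at a fixed discount factor, as long as they pass a bounded-memory test on the Euclidean residual. At polynomial horizons, no other symmetric norm helps. A worst-case guarantee like that of RCPI requires another kind of step or another kind of acceptance test.

We do not know whether $S^{\Omega(\log S)}$ is the right order at a fixed discount factor. Our construction also uses both players, and it leaves open the complexity of the best residual line search in ordinary MDPs.

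## A Additional Material for Section 4

### A.1 Proof of Proposition 4.1

For $t\in[0,1]$, the contraction $v\mapsto\mathfrak T^\star v-tR(v^0)$ has a unique fixed point $u(t)$. Thus $R(u(t))=tR(v^0)$, $u(1)=v^0$, and $u(0)=v^\star$.

For a deterministic pair $(\pi,\sigma)$, let
$$
u^{\pi,\sigma}(t)=(I-\gamma P^{\pi,\sigma})^{-1}\big(r^{\pi,\sigma}-tR(v^0)\big).
$$
The pair is greedy at $u(t)$ if and only if it is greedy at $u^{\pi,\sigma}(t)$, and then the two vectors coincide. The second condition consists of affine inequalities in $t$, so it holds on a closed interval. These finitely many intervals cover $[0,1]$, because a turn-based game always has a deterministic greedy pair.

At $u(t)$ with $t>0$, select a pair whose interval contains $t$ and has left endpoint $t'<t$. Since $u^{\pi,\sigma}$ is affine and $u^{\pi,\sigma}(0)=v^{\pi,\sigma}$, the step $\alpha=1-t'/t$ leads to $u(t')$. It multiplies the residual by $1-\alpha$, and this pair is never selected again. ∎

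### A.2 Proof of Lemma 4.6

*Part 1.* Maxima and minima are nonexpansive in $L_\infty$. By (3) and induction on depth, $\hat v(s)$ differs from its ideal value by at most $h(s)\eta/(3n)\le\eta$. The same bound follows for the gaps.

Let $P$ be the transition matrix of the selected pair. The identity $d=R(v)+\gamma Pd$ gives $\hat d(o_0^\pm)=\mp t$ and, in the other core states,
$$
\hat d(s)=\widehat{R(v)}(s)+\sum_{s'}P_{s,s'}\hat d(s').
$$
Let $p_s^\pm$ be the probability that play from $s$ ends in $o_0^\pm$. Unrolling the recursion yields
$$
|\hat d(s)+t(p_s^+-p_s^-)|\le\eta. \tag{7}
$$
Hence $|\hat d(s)|\le4/5+\eta\le1$.

*Part 2.* Let $\bar t$ be a multiple of $\rho$ nearest to $t$, so $\bar t\in(0,1)$. Let $j\ge1$ be the smallest index with $\bar t\in\rho_j\mathbb Z$. Then $x_{j-1}(\bar t)=i\rho_j$ for some $0<i<w$. Because $x_{j-1}$ is 1-Lipschitz, $|y_{j,i}(v)|\le\rho/2+\eta$. This proves the first bound.

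Now let $(j,i)$ be the indices of any critical gap. Its ideal value has magnitude at most $\rho/2+2\eta\le5\rho/8<\rho_j$. Clipping is therefore inactive, and
$$
|x_{j-1}(t)-i\rho_j|\le5\rho/8. \tag{8}
$$
As $0<i<w$, it follows that
$$
\operatorname{dist}(t,\rho_{j-1}\mathbb Z)=\min\{x_{j-1},\ \rho_{j-1}-x_{j-1}\}\ge3\rho/8.
$$

Consider a level $m<j$. We have
$$
\operatorname{dist}(x_{m-1},\rho_m\mathbb Z)=\operatorname{dist}(t,\rho_m\mathbb Z)\ge3\rho/8>\eta,
$$
so every gap of level $m$ is nonzero and has its ideal sign. Let $a$ be the integer with $a\rho_m<x_{m-1}<(a+1)\rho_m$. The signs force one of the states $o_m^\pm$ to move through $f_{m,a}$ and $b^-_{m,a}$ to $o^-_{m-1}$. They force the other to move through $f_{m,a+1}$ and $b^+_{m,a+1}$ to $o^+_{m-1}$. By induction, the plays from $o^+_{j-1}$ and $o^-_{j-1}$ are deterministic and end in different clock states.

If the critical gap is $y_{j,i}$, its two states move directly to $o^+_{j-1}$ and $o^-_{j-1}$. If it is $y'_{j,i}$, then (8) and part 1 force $f_{j,i+1}$ to select $b^+_{j,i+1}$ and $f_{j,i-1}$ to select $b^-_{j,i-1}$. In both cases, the plays from the two states of the gap end in different clock states. By (7), $|y(d)|\ge t-\eta\ge1/2$.

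*Part 3.* By part 1, each gap changes by at most $\alpha\le\theta\mu(v)$. This proves the bound on $\mu$. The error $e$ vanishes at the clocks. For the other core states, there are two cases.

Suppose that $\mu(v)=\ell$. The scaled values of $\mathfrak T^\star$ and $\mathfrak T^{\pi,\sigma}$ agree at $v$, and each changes by at most $\alpha$ during the step. Hence $|\hat e(s)|\le2\alpha\le2\theta\ell$.

Suppose that $\mu(v)>\ell$. Then all gaps are nonzero and keep their signs during the step, so the greedy action at each $f_{j,i}$ is unchanged. Moreover, $y'_{j,i}(v)>0$ implies $x_{j-1}>i\rho_j-\eta$, and hence $y'_{j,i'}(v)>0$ for all $i'<i$. For indices $i$ of either parity, the sequence $\hat v(f_{j,i})$ is therefore strictly unimodal. The signs determine its maximizer, so the greedy actions at $o_j^\pm$ are also unchanged. Thus $e=0$ on the core. ∎

### A.3 Proof of Lemma 4.7

*Part 1.* We use induction on $i$. The claims hold for $i=0$. If the earlier iterates are on track, Lemma 4.6 gives $\alpha_l\le\rho/4$ for $l<i$. The scaled clock values at $v^i$ are $\pm t_i$, where
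$$
t_0\ge t_i=t_0\prod_{l<i}(1-\alpha_l)\ge t_0(1-w^n\rho/4)=3/5.
$$
In the other core states, (2) and Lemma 4.6 give
$$
|\widehat{R(v^i)}(s)|\le2\theta\ell i\le\rho^3/2\le\eta/(3n),
$$
where the last step uses $3n\le2w^n$. So $v^i$ is on track.

Errors are aligned and $1-\alpha_l>0$, so (2) preserves alignment of the residual. Since errors vanish in states without a choice, it also gives $|R_s(v^{l+1})|\ge(1-\alpha_l)|R_s(v^l)|$ in every state. Chaining these inequalities completes the proof of part 1.

*Part 2.* Write $\mu=\mu(v^k)$, and choose the integer $m$ with $2^{-m-1}<\mu\le2^{-m}$. Since $\ell\le\mu\le1$, this $m$ occurs in the definition of $\mathcal D$. Its grid covers $[-2\mu,2\mu]$ with spacing less than $\theta\mu/4$.

We have $|y(v^k)|\le\mu$ and $|y(d^k)|\ge1/2$. Let $\tau$ be the first grid point strictly beyond $y(v^k)$ in the direction of motion. It is reached at a step size in $(0,\theta\mu/2]$.

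*Part 3.* For $l\in W_k$ with $l<k$, Lemma 4.6 gives $\mu(v^k)\ge(1-\theta)^q\mu(v^l)\ge\frac34\mu(v^l)$. Hence
$$
\alpha_l\le\tfrac43\theta\mu(v^k)<\tfrac43\alpha_k,\qquad\text{and so}\qquad\sum_{l\in W_k}\alpha_l\le2q\alpha_k.
$$
By the choice of $\zeta$ and by (2),
$$
\|R(v^{k+1})\|-\|R(v^i)\|\ge\zeta^{\mathsf T}\big(R(v^{k+1})-R(v^i)\big)
=\sum_{l=i}^k\big(\zeta^{\mathsf T}e^l-\alpha_l\,\zeta^{\mathsf T}R(v^l)\big).
$$
Every product $\zeta_se_s^l$ is nonnegative. Keeping only those with $l=k$ and $s$ a guard proves (5). This argument needs no upper bound on $\alpha_k$. ∎

### A.4 Proof of Theorem 4.4

We have $\|R(v^0)\|_2^2\le2(4/5)^2+1<4$. Every admissible run therefore satisfies $\|R(v^l)\|_2\le2$ for all $l$.

Suppose that some step with index $k<w^n$ is not short, and take the first one. Let $y$ be a critical gap at $v^k$, with $\tau$ and $\alpha^*$ as in Lemma 4.7. Then $0<\alpha^*<\alpha_k/2$.

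Each of the $M$ guards of $(y,\tau)$ has a unique greedy action at $v^k$, which stops being greedy after $\alpha^*$. By (4), its error is
$$
e_g^k\ge2H\gamma^{3n}\,|y(d^k)|\,(\alpha_k-\alpha^*)\ge\tfrac12H\gamma^{3n}\alpha_k .
$$

Fix $i\in W_k$, and let $\zeta=R(v^i)/\|R(v^i)\|_2$. By Lemma 4.7, $\zeta$ is aligned, and every guard satisfies
$$
\zeta_g\ge\frac12\cdot\frac34\cdot\frac1{\lceil\sqrt{GM}\rceil}\ge\frac3{16\sqrt{GM}} .
$$
Also $|\zeta^{\mathsf T}R(v^l)|\le2$. Inequality (5) and the choice of $M$ give
$$
\|R(v^{k+1})\|_2-\|R(v^i)\|_2\ge\Big(\tfrac3{32}H\gamma^{3n}\sqrt{M/G}-4q\Big)\alpha_k\ge\frac{q\alpha_k}8>0.
$$
This holds for every $i\in W_k$, which contradicts admissibility. The first $w^n$ steps are therefore short, and part 1 of Lemma 4.7 proves hardness.

For $k\le w^n$, we have $y_{1,w/2}(v^k)\ge3/5-1/2-\eta>0$. Every greedy pair thus moves from $s_0$ to $b^-_{1,w/2}$, with return $\gamma^2H/2$. By moving to $b^+_{1,w/2}$ instead, the minimizer obtains $-\gamma^2H/2$. Finally, the reward bound follows from $|c_s|\le1$ and $|\tau|\le2$. ∎

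### A.5 Proof of Corollary 4.5

Example 4.3 has
$$
S=O\Big(G+\frac{q^2G^2}{H^2\gamma^{6n}}\Big)\text{ states},\qquad G=O(qn^2w\log w),
$$
and at most $w/2+1$ actions per state.

*Part 1.* Take $w=2$ and $\gamma=1-1/n$. Then $H=n$ and $\gamma^n\ge1/4$, so $S=O(q^4n^2)$.

*Part 2.* Take $w=2^n$. Then $2^n\le S\le2^{C'n}$ for a constant $C'$ that depends on $\gamma$ and $q$. The game is $2^{n^2}$-hard, and $n^2\ge(\log_2S)^2/C'^2$.

*Part 3.* Start from the game of part 2 with discount factor $\gamma/2$ and value $u^\star$. Fix $B>\|u^\star\|_\infty+2/(1-\gamma)$, and build an RMDP with discount factor $\gamma$ as follows.

- Add an absorbing state $\bot$ with reward $-(1-\gamma)B$, budget zero, and initial value $-B$. Increase all other rewards by $\gamma B/2$.
- Wherever the minimizer chooses, it has two successors $s',s''$ with equal rewards. Give that state one action, with nominal probability $1/2$ on each successor and budget one.
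- Give every remaining state budget zero. Each of its actions moves to its original successor or to $\bot$, with probability $1/2$ each.

Let $V=\{v:\ v_\bot=-B,\ v_s>-B\text{ for }s\ne\bot\}$, and consider a state with budget one at some $v\in V$. Every feasible distribution keeps mass at least $1/2$ on $\{s',s''\}$. The minimizing distributions are therefore exactly those that put mass $1/2$ on $\bot$ and mass $1/2$ on the successors attaining $\min\{v_{s'},v_{s''}\}$, and all of these are feasible.

Consequently, on $V$, the RMDP has the same residuals and Newton directions as the game, extended by a zero at $\bot$. In particular, its value is $(u^\star,-B)$. Newton steps preserve $v_\bot=-B$. By (1), all admissible iterates lie within $2/(1-\gamma)$ of the value, and so they lie in $V$. Every admissible run of the RMDP thus restricts to an admissible run of the game. ∎

### A.6 Proof of Proposition 4.8

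*Part 1.* We use potential-based shaping (Ng, Harada, and Russell 1999). Let $\Delta=v^0-u$. For each action pair in state $s$ with transition vector $p$, add $\gamma p^{\mathsf T}\Delta-\Delta_s$ to its reward. The new evaluation operators are $v\mapsto\mathfrak T^{\pi,\sigma}(v+\Delta)-\Delta$. Translation by $\Delta$ therefore preserves greedy pairs, residuals, and Newton directions.

*Part 2.* Suppose the claim fails. Then some instances converge to the hard one, and each has an admissible run that first halves its residual at an index $k\le K$. Passing to a subsequence, we may assume that $k$ is the same for all of them.

By (1), the iterates are uniformly bounded. For $i<k$, the quantities $\|d^i\|_\infty\ge\|R(v^i)\|_\infty/2$ are bounded away from zero, so the step sizes are also bounded. Along a further subsequence, all iterates, step sizes, and policies converge.

Greediness and the acceptance test are closed conditions. The limit is therefore an admissible run of the hard instance with $\|R(v^k)\|\le\frac12\|R(v^0)\|$, a contradiction. ∎

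## B Additional Material for Section 5

### B.1 Proof of Theorem 5.2

The size bounds follow from $L=O(qn)$. For sufficiently large $C$, we have
$$
n\ge4,\qquad 8L\rho<1,\qquad 3H\eta\le1/5 .
$$
Also $\gamma^{3n+1}\ge1-(3n+1)/H\ge1/2$, so $\gamma\lambda\ge25qL$.

By Lemma 4.7, it suffices to show that the first $2^n$ steps of an admissible run are short. Suppose that step $k<2^n$ is the first one that is not. Let $y$ be a critical gap at $v^k$, let $j$ be its level, and take $\tau$ and $\alpha^*$ from Lemma 4.7. Write $v(\alpha)=v^k+\alpha d^k$ and $J=[0,\theta\mu(v^k)]$.

*Step 1: On $J$, the function $\Phi(v(\alpha))$ is the sum of $F(y(v(\alpha)))$ and a convex function.*

This is immediate if $j=n$. For $j<n$, we show that $\phi_j$ attains the maximum in $\Phi$ throughout $J$. By Lemma 4.7, applied with one more short step, each $v(\alpha)$ with $\alpha\in J$ is on track at a time $t$ with $|t-t_k|\le\rho/4$.

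Let $\delta_m$ be the distance from $t$ to the odd multiples of $\rho_m$. Since $w=2$, both ideal gaps of level $m$ have magnitude $\delta_m$, and $x_m=\rho_m-\delta_m$. The function $F$ is even and 1-Lipschitz. Lemma 4.6 therefore gives
$$
|\phi_m(v(\alpha))-2\chi(\delta_m)|\le4\eta,\qquad
\chi(\delta):=F(\delta)-\delta=\frac1L\sum_{\tau'\in\mathcal D}\max\{|\tau'|-\delta,0\}.
$$
The last identity uses the symmetry of $\mathcal D$. Because $\pm2\in\mathcal D$, the slope of $\chi$ is at most $-2/L$ on $[0,2]$.

By (8), $\delta_j\le5\rho/8+\rho/4=7\rho/8$. For distinct levels below $n$, the sets of odd multiples are disjoint subsets of $2\rho\mathbb Z$. Hence $\delta_m\ge9\rho/8$ for every $m<n$ other than $j$. For these $m$,
$$
\phi_j(v(\alpha))-\phi_m(v(\alpha))\ge\frac{\rho}{L}-8\eta>0 .
$$

*Step 2: The error at the guard satisfies $e_g^k\ge12q\alpha_k$.*

As a function of $\alpha\ge0$, the error at $g$ is convex, nonnegative, and zero at the origin. It is therefore nondecreasing. The slope of $F$ jumps by $2/L$ at $\tau$, and $\alpha^*$ is interior to $J$. By (6) and Step 1, the slope of the error jumps at $\alpha^*$ by at least
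$$
\gamma\lambda\cdot\frac2L\cdot|y(d^k)|\ge25q.
$$
Convexity now gives $e^k_g\ge25q(\alpha_k-\alpha^*)\ge12q\alpha_k$.

*Step 3: The step is not admissible.*

For $l\le k$, the entries of $R(v^l)$ satisfy the following bounds.

- The two clock entries have magnitude $t_l\le4/5$.
- The other $9n$ core entries have total magnitude at most $3H\eta\le1/5$.
- The guard entry is at least $t_l/t_0\ge t_l\ge3/5$, by Lemma 4.7. It is at most $\|R(v^l)\|\le\|R(v^0)\|\le13/5$, by admissibility.

Thus the guard entry has the largest magnitude, and $\|R(v^l)\|_1\le5$.

Fix $i\in W_k$, and choose $\zeta$ of dual norm one with $\zeta^{\mathsf T}R(v^i)=\|R(v^i)\|$. Exchange the magnitude of $\zeta_g$ with the largest magnitude in $\zeta$. Then give each entry the sign of $R_s(v^i)$, using the sign that alignment requires when $R_s(v^i)=0$. These changes preserve the dual norm and do not decrease $\zeta^{\mathsf T}R(v^i)$. We may therefore assume that $\zeta$ is aligned and that $\zeta_g=\|\zeta\|_\infty>0$.

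It follows that $|\zeta^{\mathsf T}R(v^l)|\le5\zeta_g$ for all $l\le k$. Inequality (5) and Step 2 give
$$
\|R(v^{k+1})\|-\|R(v^i)\|\ge\zeta_g(12q-10q)\alpha_k>0 .
$$
This holds for every $i\in W_k$, which contradicts admissibility. ∎
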